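\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\def\bmu{{\boldsymbol\mu}}
\def\E{\mathbb E}
\def\Pf{\operatorname{Pf}}
\def\sgn{\operatorname{sgn}}
\def\tr{\operatorname{tr}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\eps{\varepsilon}

\begin{document}
\title{How long must a Kauers--Pillwein induction be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kauers and Pillwein studied two ways of strengthening an inductive positivity proof for a P-finite sequence: lengthening the hypothesis, and rescaling by an exponential. They left the analysis of the combination open. We carry it out for balanced recurrences of order~$r$ whose only dominant eigenvalue is a simple eigenvalue~$1$, with exponentials of base less than~$1$. The combination terminates for generic initial values, but it typically needs a long hypothesis. If the characteristic polynomial is drawn uniformly with respect to volume, then with probability tending to one the shortest hypothesis with a valid induction step has length $(c_*+o(1))\,r^2/\log r$, for an explicit constant $c_*\approx0.16$. The lower bound persists if every inequality of the hypothesis may bring in an exponential of its own.
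\end{abstract}

\section{Introduction}

Many computer proofs of inequalities are proofs by induction, and their main difficulty is to find a hypothesis strong enough to carry itself. For showing $f(n)\ge0$, Gerhold and Kauers~\cite{GK} assume the inequality for more and more consecutive terms, until real quantifier elimination confirms the induction step. Kauers and Pillwein~\cite{KP} added a second device, which is to prove $f(n+1)\ge\mu f(n)$ for a suitable constant~$\mu$.

They measured the reach of the two devices by area. The normalized characteristic polynomials of third order recurrences fill a triangle. Subject to a conjecture, they found that one device or the other succeeds on about $96.35\%$ of it, and they charted experimentally which parts are reached by hypotheses of length up to ten. They also proposed using both devices at once, but left the analysis of this procedure open.

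Later work has mostly concerned termination. Pillwein~\cite{P} enlarged the known region and gave conditions for higher orders. Ibrahim and Salvy~\cite{IS1,IS2} replaced the hypothesis by membership in a cone built from the spectral data of the recurrence. This decides positivity in every order, given a unique simple dominant eigenvalue and generic initial values. Hagihara~\cite{H} nested two differences, scaled by rational functions, to treat some third order recurrences with a multiple dominant eigenvalue. To our knowledge, it has not been determined how large a hypothesis must be as the order grows, or whether cones gain anything over the two original devices in this respect.

Our goal is to answer these questions for typical recurrences, where ``typical'' refers to volume as in~\cite{KP}. We consider balanced recurrences of order~$r$ with a simple eigenvalue~$1$ and all other eigenvalues in the open unit disc, and we take $0\le\mu<1$. The combined procedure then always terminates for generic initial values (Theorem~\ref{thm:term}). Our main result is a sharp threshold for its hypothesis. As $r\to\infty$, the share of the volume reached by hypotheses of length at most $\gamma r^2/\log r$ tends to
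\[
 0\quad\text{if }\gamma<c_*,\qquad\qquad 1\quad\text{if }\gamma>c_*,
\]
where $c_*$ is defined in~\eqref{eq:c} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound also holds for any number of nested differences with constant scalings, so nesting does not even improve~$c_*$. Cones, on the other hand, typically need at most $r^{3/2}\log^2r$ inequalities (Theorem~\ref{thm:cone}).

The reason for the threshold is Diophantine. A typical recurrence has on the order of $\log r$ eigenvalues within distance $(\log r)/r^2$ of the unit circle. The induction cannot close until it is long enough for their powers to point roughly in the positive direction all at the same time. For a single eigenvalue, restrictions of this kind are known from the theory of nonnegative companion matrices~\cite{Ki}.

\section{Preliminaries}

We consider recurrences
\begin{equation}\label{eq:rec}
 p_0(n)f(n)+p_1(n)f(n+1)+\dots+p_r(n)f(n+r)=0
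\end{equation}
of order $r\ge2$ with real polynomials $p_i$, where $p_r$ has no root in $\mathbb N$. As input to an algorithm, coefficients and initial values are real algebraic numbers. The recurrence is \emph{balanced} if $\deg p_i\le\deg p_0=\deg p_r$ for all~$i$. Its \emph{characteristic polynomial} is then $\chi(z)=\lim_{x\to\infty}\sum_i z^ip_i(x)/p_r(x)$, and the roots of $\chi$ are its \emph{eigenvalues}.

Let $S_d\subseteq\mathbb R^d$ be the set of monic real polynomials of degree~$d$ with all roots in the open unit disc. The triangle of~\cite{KP} is~$S_2$.
\begin{center}
\fbox{\parbox{.8\hsize}{Throughout, recurrences are balanced and have $\chi(z)=(z-1)q(z)$ with $q\in S_d$, where $d=r-1$.}}
\end{center}
A balanced recurrence with a unique, simple and positive dominant eigenvalue takes this form after rescaling. We call initial values \emph{generic} if $f(n+1)/f(n)\to1$.

In statements about probability, $q$ is uniformly distributed on~$S_d$. \emph{With high probability} (w.h.p.) means with probability tending to~$1$ as $r\to\infty$.

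To define the constant, let
\[
 \psi(\kappa)=\log\frac1{2\pi}\int_0^{2\pi}e^{\kappa\cos\theta}\,d\theta
\]
be the logarithm of the Bessel function $I_0$. It is strictly convex, and $\psi'$ maps $(0,\infty)$ onto $(0,1)$. For $s>0$ define $\kappa(s)$ by $\psi'(\kappa(s))=e^{-s}$, and put
\begin{equation}\label{eq:c}
 J(s)=\kappa(s)e^{-s}-\psi(\kappa(s)),\qquad c_*=\frac14\int_0^\infty J(s)\,ds .
\end{equation}
Numerical integration gives $c_*\approx0.16$; this value is not used below. For $0<\beta\le1$ we also need
\[
 J_\beta(s)=\frac{\psi((1+\beta)\kappa(s))-(1+\beta)\psi(\kappa(s))}{\beta}.
\]
By convexity, $J_\beta$ decreases to $J\ge0$ as $\beta\downarrow0$. The standard asymptotics of Bessel functions give $\kappa(s)=O(1/s)$ and $J_1(s)=O(\log(1/s))$ as $s\to0$, and $\kappa(s)=O(e^{-s})$ and $J_1(s)=O(e^{-2s})$ as $s\to\infty$. Hence $J$ and $J_\beta$ are integrable and square integrable, and $\int J_\beta\to4c_*$.

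\section{Induction with Scaled Differences}

\subsection{The Induction Step Formulas}

Let $E$ denote the shift operator. For $\bmu=(\mu_1,\dots,\mu_\varrho)\in[0,1)^\varrho$ put
\[
 N_i(z)=(z-\mu_1)\cdots(z-\mu_i),\qquad g_i=N_i(E)f\qquad(0\le i\le\varrho).
\]
The \emph{hypothesis of length $\varrho$} at the index $n$ is
\begin{equation}\label{eq:hyp}
 g_0(n)\ge0\land g_1(n)\ge0\land\dots\land g_{\varrho-1}(n)\ge0 .
\end{equation}
It includes $f(n)\ge0$. Because $g_{i-1}(n+1)=g_i(n)+\mu_ig_{i-1}(n)$, it passes from $n$ to $n+1$ as soon as it implies $g_\varrho(n)\ge0$.

By~\eqref{eq:rec} we can write $g_i(n)=G_i(n,y)$ with $y=(f(n),\dots,f(n+r-1))$, where $G_i(x,y)$ is linear in~$y$ and rational in~$x$. The \emph{induction step formula} $\Phi(\bmu,\xi)$ says that $p_r$ has no root in $[\xi,\infty)$ and that
\[
 \forall\,x\ge\xi\ \ \forall\,y\in\mathbb R^r:\quad
 G_0(x,y)\ge0\land\dots\land G_{\varrho-1}(x,y)\ge0\ \Longrightarrow\ G_\varrho(x,y)\ge0 .
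\]

For $\bmu=(\mu,0,\dots,0)$ we write $\Phi_\varrho(\mu,\xi)$. In this case~\eqref{eq:hyp} reads
\[
 f(n)\ge0\land f(n+1)\ge\mu f(n)\land\dots\land f(n+\varrho-1)\ge\mu f(n+\varrho-2).
\]
The first algorithm of~\cite{KP} uses $\mu=0$ and varies~$\varrho$. The second uses $\varrho=r$ and varies~$\mu$.

For a given recurrence, let $L$ be the least $\varrho$ such that $\Phi_\varrho(\mu,\xi)$ is true for some $\mu\in[0,1)$ and some~$\xi$. Let $L^*$ be the least $\varrho$ such that $\Phi(\bmu,\xi)$ is true for some $\bmu\in[0,1)^\varrho$ and some~$\xi$. Clearly $L^*\le L$. Both can be bounded in terms of $\chi$ alone.

\begin{lemma}\label{lem:limit}
Let $\bmu\in[0,1)^\varrho$.

\noindent\textup{(a)} If $\Phi(\bmu,\xi)$ is true for some $\xi$, then there are $c_i\ge0$ with
\begin{equation}\label{eq:farkas}
 N_\varrho\equiv c_0N_0+\dots+c_{\varrho-1}N_{\varrho-1}\pmod\chi .
\end{equation}
\textup{(b)} Suppose that every nonzero real solution of $\chi(E)h=0$ which satisfies the hypothesis at the index $0$ has $(N_\varrho(E)h)(0)>0$. Then $\Phi(\bmu,\xi)$ is true for all large~$\xi$.
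\end{lemma}

\begin{proof}
As $x\to\infty$, the form $G_i(x,\cdot)$ converges to $y\mapsto(N_i(E)h)(0)$, where $h$ is the solution of $\chi(E)h=0$ with initial vector~$y$. Part~(b) follows by compactness of the unit sphere.

For~(a), suppose that some $h$ satisfies the hypothesis at $0$ and has $(N_\varrho(E)h)(0)<0$. Since $N_i(1)>0$, adding a small positive constant to $h$ makes all these inequalities strict. They then persist for large~$x$, contrary to $\Phi(\bmu,\xi)$. So no such $h$ exists, and by Farkas' lemma the last limit form is a nonnegative combination of the others. This gives~\eqref{eq:farkas}, because a polynomial $P$ with $(P(E)h)(0)=0$ for all solutions $h$ is divisible by~$\chi$.
\end{proof}

\subsection{The Combined Procedure}

Varying both $\varrho$ and $\mu$ leads to the following procedure.

\begin{algorithm}\label{alg}\ \\
\textit{Input:} A recurrence and initial values defining a sequence $f$.\\
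\textit{Output:} True if $f$ is nonnegative and False otherwise, provided the loop ends.
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\>\textbf{for} $n=0,1,2,\dots$ \textbf{do}\\
\>\>\textbf{if} $f(n)<0$ \textbf{then return} False\\
\>\>\textbf{for} $\varrho=r,\dots,r+n$ \textbf{do}\\
\>\>\>\textbf{if} $\exists\,\mu\in[0,1):\Phi_\varrho(\mu,n)\land\bigwedge_{i=1}^{\varrho-1}f(n+i)\ge\mu f(n+i-1)$\\
\>\>\>\>\textbf{then return} True
\end{tabbing}
\end{algorithm}

\begin{theorem}\label{thm:term}
For every balanced recurrence with $\chi=(z-1)q$ and $q\in S_d$, Algorithm~\ref{alg} is correct, and it terminates for generic initial values.
\end{theorem}

\begin{proof}
Correctness follows from the discussion of~\eqref{eq:hyp}. For termination we use a compactness argument of a kind familiar from control theory~\cite{GT}.

Fix $\mu<1$ greater than the moduli of all roots of~$q$. Every solution of $\chi(E)h=0$ satisfies $h(n)=a(h)+o(\mu^n)$, with a linear form~$a$. Let $K_\varrho$ be the set of solutions whose initial vector has norm~$1$ and which satisfy the hypothesis of length~$\varrho$ at~$0$. These sets are compact and decreasing.

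An element of their intersection has a positive term, so from some index on it is at least a positive multiple of~$\mu^n$. Thus it has $a(h)>0$. By compactness there is $a_0>0$ with $a\ge a_0$ on $K_\varrho$ for all large~$\varrho$. Moreover $h(\varrho)-\mu h(\varrho-1)\to(1-\mu)a(h)$ uniformly on the unit sphere. So Lemma~\ref{lem:limit}(b) applies for some $\varrho\ge r$.

If $f$ has a negative term, the algorithm finds it. Otherwise genericity gives $f(n+1)\ge\mu f(n)$ for all large~$n$, and the test eventually succeeds.
\end{proof}

\begin{example}
Let $\chi=(z-1)(z-\frac13)^2$. Neither device works alone. For $\mu=0$, the congruence~\eqref{eq:farkas} contradicts Descartes' rule of signs. For $\varrho=3$, it requires $\mu^2-\frac53\mu+\frac79\le0$, which has no real solution. But for $\bmu=(\frac23,0,0,0)$ we have
\[
 (z+\tfrac16)\chi=N_4-\tfrac56N_3-\tfrac1{18}N_2-\tfrac1{54}N_1-\tfrac5{162}N_0 .
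\]
By Lemma~\ref{lem:limit}, every recurrence with this characteristic polynomial has $L=4$.
\end{example}

\section{Typical Eigenvalues}

Put $\delta=(\log r)^3/r^2$. A root $\lambda$ of $q$ is called \emph{slow} if $|\lambda|\ge e^{-\delta}$, and \emph{fast} otherwise. We need only crude information about the fast roots, but the joint distribution of the slow ones.

\subsection{Crude Bounds}

Write $\|q\|_1$ for the sum of the absolute values of the coefficients of~$q$.

\begin{lemma}\label{lem:crude}
W.h.p., $q$ has only simple roots, it has no real slow root, $\|q\|_1\le r^2$, and $\sum_{q(\lambda)=0}1/|q'(\lambda)|\le r^3$.
\end{lemma}

\begin{proof}
Multiple roots have probability zero. The Schur--Cohn recursion
\[
 q_0=1,\qquad q_{n+1}(z)=zq_n(z)-\alpha_nz^nq_n(1/z)
\]
maps $(\alpha_0,\dots,\alpha_{d-1})\in(-1,1)^d$ bijectively to $q_d\in S_d$. Step $n$ acts on the $n$ free coefficients as the identity minus $\alpha_n$ times the reversal. So its Jacobian is $(1-\alpha_n)^{\lceil n/2\rceil}(1+\alpha_n)^{\lfloor n/2\rfloor}$; compare~\cite{Fam}. It follows that the $\alpha_n$ are independent, and that the volumes $v_n$ of $S_n$ satisfy $v_{n-1}/v_n=O(\sqrt n)$.

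The pair $(\E\alpha_n,\E\alpha_n^2)$ equals $(0,\frac1{n+3})$ for even~$n$ and $(-\frac1{n+2},\frac1{n+2})$ for odd~$n$. For $|z|=1$ we have $|z^nq_n(1/z)|=|q_n(z)|$, and therefore
\[
 \E|q_n(z)|^2\le\prod_{j<n}\bigl(1+2|\E\alpha_j|+\E\alpha_j^2\bigr)=O(n^2).
\]
By subharmonicity this holds for all $|z|\le1$. Parseval's identity gives $\E\|q\|_1=O(r^{3/2})$.

For real $\lambda$, the map $(\lambda,p)\mapsto q=(z-\lambda)p$ has Jacobian $|p(\lambda)|=|q'(\lambda)|$. For $\Im\lambda>0$, the map $(\lambda,p)\mapsto q=(z-\lambda)(z-\bar\lambda)p$ has Jacobian $4\Im\lambda\,|p(\lambda)|^2=2|q'(\lambda)|\,|p(\lambda)|$. Changing variables, the expected number of real slow roots is $O(\delta r\,v_{d-1}/v_d)=o(1)$, and
\[
 \E\sum_\lambda\frac1{|q'(\lambda)|}=O(v_{d-1}/v_d)+O(r\,v_{d-2}/v_d)=O(r^2).
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{The Slow Roots}

Write the slow roots in the upper half plane as $\lambda_l=e^{-\eps_l+i\theta_l}$, $l=1,\dots,m$. Call them \emph{separated} if $m\le\log^3r$ and the numbers $0,\theta_1,\dots,\theta_m,\pi$ have mutual distances at least~$r^{-1/10}$.

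For polynomials with independent Gaussian coefficients, the distances of the nearest roots to the unit circle are asymptotically Poisson~\cite{MS}. For polynomials of bounded Mahler measure, local limits near the circle are given in~\cite{SY}. We need an approximation in total variation, because the angles will be multiplied by integers as large as $r^2/\log r$.

\begin{lemma}\label{lem:poisson}
The law of $\{(\eps_l,\theta_l)\}$ is at total variation distance $o(1)$ from the following model. The $\eps_l$ form a Poisson process of intensity $r^2/2$ on $(0,\delta]$, and given these, the $\theta_l$ are independent and uniform on $(0,\pi)$. In particular, the slow roots are separated w.h.p.
\end{lemma}

\begin{proof}
We use the Pfaffian formula for real ensembles of Borodin and Sinclair~\cite{BS}, and of Sinclair~\cite{S} for odd size, with the indicator function of the unit disc as weight. It states that for a bounded measurable function $\varphi\ge0$ on the upper half disc~$D_+$,
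\[
 \int_{S_d}\ \prod_{q(\lambda)=0,\ \Im\lambda>0}\varphi(\lambda)\ dq=\Pf\omega[\varphi],
\]
where, for $0\le a,b<d$ and with $d^2z$ denoting area,
\[
 \omega[\varphi]_{ab}=\int_{-1}^1\!\int_{-1}^1x^ay^b\sgn(y-x)\,dx\,dy
   +4\int_{D_+}\varphi(z)\Im(\bar z^az^b)\,d^2z .
\]
For odd $d$, the matrix is bordered skew-symmetrically by a last column with entries $\int_{-1}^1x^adx$.

Let $\omega=\omega[1]$. Direct integration gives $\omega_{ab}=0$ if $a\equiv b\pmod2$, and
\[
 \omega_{ab}=-\omega_{ba}=\frac4{(a+1)(b-a)}\qquad(a\text{ even},\ b\text{ odd}).
\]

\emph{Step 1: $\|\omega^{-1}\|=O(r\log r)$ in the Euclidean operator norm.}
Up to a permutation, $\omega=\bigl(\begin{smallmatrix}0&M\\-M^T&0\end{smallmatrix}\bigr)$ with $M_{jk}=\omega_{2j,2k+1}$. For odd $d$, the matrix $M$ has an extra column with entries $2/(2j+1)$. As in~\cite{CV}, $M$ is a Cauchy matrix with rescaled rows; the extra column corresponds to a node at infinity. Put $n=\lfloor d/2\rfloor$ and
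\[
 b_j=4^{-j}\tbinom{2j}j\asymp(j+1)^{-1/2},\qquad b'_j=(2j+1)b_j\asymp(j+1)^{1/2}.
\]
The formula for the inverse of a Cauchy matrix gives
\[
 (M^{-1})_{kj}=\frac{b'_jb'_k}{4(2k-2j+1)}\times
 \begin{cases}b'_{n-1-j}\,b_{n-1-k}&(d\text{ even}),\\ b_{n-j}\,b'_{n-1-k}&(d\text{ odd}).\end{cases}
\]
For odd $d$ there is an extra row with entries $b'_jb_{n-j}/2$, whose norm is $O(r)$. The other entries are $O\bigl(r\sqrt{u/v}/(1+|u-v|)\bigr)$, where $(u,v)$ is $(n+1-j,n+1-k)$ for even $d$ and the reversed pair for odd~$d$. Schur's test with the weights $u^{-1/2}$ and $v^{-1/2}$ proves the claim, since
\[
 \sum_{u\le r}\frac1{1+|u-v|}=O(\log r),\qquad
 \sum_{v\le r}\frac{u}{v(1+|u-v|)}=O(\log r).
\]

\emph{Step 2: the kernel.}
Let $\mathbf e(z)=(z^a)_{a<d}$ and $\mathbf k(z)=((a+1)z^a)_{a<d}$, each with a zero appended if $d$ is odd. Let $D(z,w)=\mathbf e(z)^T\omega^{-1}\mathbf e(w)$.

Take $w=e^{i\theta}$ with $0<|\theta|<\pi$. Entry $a$ of $\omega\mathbf k(w)$ is $4\sum_bw^b/(b-a)$, summed over $0\le b<d$ with $b-a$ odd. For even $a$ there is the additional term $\frac4{a+1}\sum_bw^b$. We have $\sum_{h\text{ odd}}w^h/h=\frac{i\pi}2\sgn\theta$, so Abel summation of the omitted tails gives
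\[
 (\omega\mathbf k(w))_a=2\pi i\sgn(\theta)\,w^a+O\Bigl(\frac1{|\sin\theta|\min(a+1,d-a)}\Bigr).
\]
The border entry is $O(1/|\sin\theta|)$. Hence the whole error vector has norm $O(1/|\sin\theta|)$, and Step~1 yields, for $|z|=1$,
\begin{equation}\label{eq:kernel}
 D(z,w)=\frac{\sgn\theta}{2\pi i}\sum_{a<d}(a+1)(zw)^a+O\Bigl(\frac{r^{3/2}\log r}{|\sin\theta|}\Bigr).
\end{equation}
Step~1 also shows that $D=O(r^2\log r)$ for $|z|,|w|\le1$, and that moving $z$ and $w$ radially inwards by at most $\delta$ changes $D$ by $O(r\log^4r)$.

\emph{Step 3: the densities.}
Let $A=\{z\in D_+:|z|\ge e^{-\delta}\}$, and put
\[
 \omega_z=\tfrac2i\bigl(\mathbf e(\bar z)\mathbf e(z)^T-\mathbf e(z)\mathbf e(\bar z)^T\bigr),\qquad
 \omega_A=\int_A\omega_z\,d^2z,\qquad \omega'=\omega-\omega_A .
\]
Parseval's identity on circles gives $\|\omega_A\|=O(\delta)$. So $B=\omega^{-1}\omega_A$ has norm $O(r^{-1}\log^4r)$, and $\|\omega'^{-1}-\omega^{-1}\|=O(\log^5r)$. With $\Lambda=\delta r^2/2$, Step~2 gives
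\[
 \tfrac12\tr B=\int_A\tfrac2iD(z,\bar z)\,d^2z=\Lambda+O(\delta r^{3/2}\log^2r)=\Lambda+o(1).
\]
Since $\log\det(I-B)=-\tr B+O(r\|B\|^2)$, we get $\det(I-B)^{1/2}=e^{-\Lambda+o(1)}$.

Now let $\varphi=1$ outside~$A$, so that $\omega[\varphi]=\omega'+\int_A\varphi(z)\omega_z\,d^2z$, and expand the Pfaffian formula into homogeneous parts in~$\varphi|_A$. This identifies the density $P(z_1,\dots,z_m)$ for the roots in $A$ to be exactly $z_1,\dots,z_m$. It is the coefficient of $t_1\cdots t_m$ in $\Pf(\omega'+\sum t_l\omega_{z_l})/\Pf\omega$.

Each $\omega_z$ has rank at most two, so this polynomial has degree at most one in each~$t_l$. Thus $P^2$ is the coefficient of $(t_1\cdots t_m)^2$ in $\det(\omega'+\sum t_l\omega_{z_l})/\det\omega$. Let $V$ be the matrix with the $2m$ columns $\mathbf e(\bar z_l),\mathbf e(z_l)$. Using $\det(I+XY)=\det(I+YX)$, we find
\[
 P=\det(I-B)^{1/2}\;2^m\,\bigl|\det(V^T\omega'^{-1}V)\bigr|^{1/2}.
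\]

Suppose that the $z_l$ are separated. Apply~\eqref{eq:kernel} and the bound $\sum_{a<d}(a+1)u^a=O(r/|1-u|)$ for $|u|=1$. The entries of $V^T\omega'^{-1}V$ which pair a point with its own conjugate are then $\pm ir^2/(4\pi)+O(r^{1.7})$, and all other entries are $O(r^{1.7})$. As $m\le\log^3r$, it follows that
\[
 P=(1+o(1))\,e^{-\Lambda}\Bigl(\frac{r^2}{2\pi}\Bigr)^m
\]
uniformly. Up to a factor $1+o(1)$, this is the density of the model. Separated configurations have probability $1-o(1)$ in the model, and the lemma follows.
\end{proof}

\section{Typical Lengths}

By Lemma~\ref{lem:poisson}, a property of the slow roots holds w.h.p.\ if it does so in the Poisson model. All probabilities in the next two proofs are computed in that model.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $0<\gamma<c_*$ and let $q$ be uniform on $S_{r-1}$. W.h.p., every balanced recurrence with characteristic polynomial $(z-1)q$ has $L^*>\gamma r^2/\log r$.
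\end{theorem}

\begin{proof}
Let $\varrho_0=\lfloor\gamma r^2/\log r\rfloor$. The numbers $s_l=\eps_l\varrho_0$ form a Poisson process of intensity $(1+o(1))(\log r)/(2\gamma)$ on $(0,\delta\varrho_0]$, and $\delta\varrho_0\to\infty$. Since $\int_0^\infty J>4\gamma$, there are $\eta>0$ and a compact interval $I\subset(0,\infty)$ with $\frac1{2\gamma}\int_IJ>2+2\eta$.

Keep only the roots with $s_l\in I$, and let $m$ now denote their number. Put $\kappa_l=\kappa(s_l)$ and $t_l=e^{-s_l}$. By Chebyshev's inequality there is a constant $K\ge1$, depending only on $\gamma$ and~$I$, such that w.h.p.
\[
 \sum_lJ(s_l)\ge(2+2\eta)\log r,\qquad K^{-1}\log r\le m\le K\log r .
\]
We may also assume that $\kappa_l$, $e^{J(s_l)}$ and $1/(\kappa_lt_l)$ are at most~$K$. Condition on such~$s_l$, and fix $\nu>0$ with $4K^2\nu\le\min(1,\eta)$.

\emph{Step 1: a valid induction step aligns the angles.}
Suppose that $\Phi(\bmu,\xi)$ is true with $\varrho\le\varrho_0$. Evaluate~\eqref{eq:farkas} at a nonreal root $\lambda=1/\zeta$ of $q$ and divide by $N_\varrho(\lambda)$. This gives
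\begin{equation}\label{eq:convex}
 1=\sum_{i<\varrho}w_i\,\zeta^{\varrho-i}\,\Omega_i(\zeta),\qquad
 w_i=\frac{c_i}{\prod_{k>i}(1-\mu_k)},\qquad
 \Omega_i(\zeta)=\prod_{k>i}\frac{1-\mu_k}{1-\mu_k\zeta}.
\end{equation}
Evaluation at $1$ gives $\sum w_i=1$. We will only use $w_i\ge0$ and $\sum w_i\le1$.

Let $\mathcal B$ be the set of holomorphic functions on the half plane $\Re\zeta<1$ which are bounded by $1$ in modulus and are real on $(-\infty,1)$. Every $\Omega_i$ belongs to $\mathcal B$, whatever $\bmu$ is. By Montel's theorem there is a finite set $\mathcal B_\nu\subset\mathcal B$, independent of~$r$, with the following property for large~$r$. For every $\tilde\Omega\in\mathcal B$ there is $\Omega\in\mathcal B_\nu$ such that
\[
 |\tilde\Omega(e^{\eps-i\theta})-\Omega(e^{-i\theta})|\le\nu\qquad(0\le\eps\le\delta,\ \nu\le\theta\le\pi).
\]

Take~\eqref{eq:convex} at $\zeta_l=1/\lambda_l$, multiply by $\kappa_lt_l$, and sum the real parts over all $l$ with $\theta_l\ge\nu$. For at least one $i$ we obtain
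\[
 \sum_{\theta_l\ge\nu}\kappa_lt_l\bigl(\Re(\zeta_l^{\varrho-i}\Omega_i(\zeta_l))-1\bigr)\ge0 .
\]
Consequently there are $j\in\{1,\dots,\varrho_0\}$ and $\Omega\in\mathcal B_\nu$ with
\begin{equation}\label{eq:align}
 \sum_lX_l\ge-K\nu m,\qquad
 X_l=\mathbf 1_{\theta_l\ge\nu}\;\kappa_l\bigl(u_l\Re(e^{-ij\theta_l}\Omega(e^{-i\theta_l}))-t_l\bigr),
\end{equation}
where $u_l=e^{-\eps_l(\varrho_0-j)}\in(0,1]$. This condition no longer involves $\bmu$ or the recurrence. For fixed $j$ and~$\Omega$, the $X_l$ are independent. It remains to show that w.h.p.\ no pair $(j,\Omega)$ satisfies~\eqref{eq:align}.

\emph{Step 2: large $j$.}
Cut $[\nu,\pi]$ into pieces of length $2\pi/j$, on which $\Omega(e^{-i\theta})$ is nearly constant. As $j\to\infty$ we get
\[
 \frac1\pi\int_\nu^\pi e^{v\Re(e^{-ij\theta}\Omega(e^{-i\theta}))}\,d\theta
 \ \longrightarrow\ \frac1\pi\int_\nu^\pi e^{\psi(v|\Omega(e^{-i\theta})|)}\,d\theta\ \le\ e^{\psi(v)},
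\]
uniformly for $0\le v\le K$ and $\Omega\in\mathcal B_\nu$. So there is $j_0$, independent of~$r$, such that for $j\ge j_0$
\[
 \E e^{X_l}\le e^{\psi(\kappa_l)-\kappa_lt_l}+2\nu\le e^{-J(s_l)+2K\nu}.
\]
By Markov's inequality, \eqref{eq:align} has probability at most
\[
 \exp\Bigl(-\sum_lJ(s_l)+3K\nu m\Bigr)\le r^{-2-\eta}.
\]
There are $O(r^2)$ pairs $(j,\Omega)$, so these probabilities sum to~$o(1)$.

\emph{Step 3: small $j$.}
The function $\zeta^j\Omega(\zeta)$ is bounded and holomorphic in the unit disc and vanishes at~$0$. Its mean over the unit circle is therefore zero. By symmetry, so is the mean of its real part over the lower half circle. It follows that
\[
 \E X_l\le\kappa_l\bigl(\nu-(1-\nu)t_l\bigr)\le2K\nu-K^{-1}\le-2K\nu .
\]
The $X_l$ are bounded, so by Chebyshev's inequality~\eqref{eq:align} has probability $O(1/m)=o(1)$. The number of pairs with $j<j_0$ is bounded, and the proof is complete.
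\end{proof}

\begin{rem}
The restriction $\mu_k<1$ excludes only degenerate proofs. Let the $\mu_k\ge0$ be arbitrary, let $\Phi(\bmu,\xi)$ be true, and let $f$ satisfy~\eqref{eq:hyp} at some index $n\ge\xi$. Assume that $g_\varrho=N_\varrho(E)f$ is not ultimately zero. Then $\varrho>\gamma r^2/\log r$ for the same polynomials~$q$ as above.

Indeed, by the theorems of Farkas and Carath\'eodory, $G_\varrho(x,\cdot)$ is for each $x\ge\xi$ a nonnegative combination of linearly independent forms $G_i(x,\cdot)$ with $i<\varrho$. One set of indices serves for arbitrarily large~$x$. So $G_\varrho=\sum_{i<\varrho}c_i(x)G_i$ with rational functions $c_i$ that are ultimately nonnegative.

We have $f(n)=O(s^n)$ for every $s>1$, because the companion matrices of~\eqref{eq:rec} converge to a matrix of spectral radius~$1$. For $s>1$ and large $n_0$, the sums $F_i=\sum_{n\ge n_0}g_i(n)s^{-n}$ are thus finite and positive. They satisfy $F_i\le(s-\mu_i)F_{i-1}$. This forces $\mu_i\le1$ and
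\[
 \sum_{i<\varrho}\frac{\inf_{n\ge n_0}c_i(n)}{\prod_{k>i}(s-\mu_k)}\le1 .
\]
Let $n_0\to\infty$ and then $s\downarrow1$. The limits $c_i(\infty)$ are finite, and $c_i(\infty)=0$ whenever $\mu_k=1$ for some $k>i$. The remaining terms give~\eqref{eq:convex} with $\sum w_i\le1$, which is all that the proof uses.
\end{rem}

\subsection{A Matching Upper Bound}

The bound is attained with a single exponential, and this exponential can be chosen without looking at the recurrence.

\begin{theorem}\label{thm:upper}
Let $\gamma>c_*$, $\varrho=\lfloor\gamma r^2/\log r\rfloor$ and $\mu=1-1/\varrho$, and let $q$ be uniform on $S_{r-1}$. W.h.p., for every balanced recurrence with characteristic polynomial $(z-1)q$, the formula $\Phi_\varrho(\mu,\xi)$ is true for all large~$\xi$. In particular, $L\le\gamma r^2/\log r$.
\end{theorem}

\begin{proof}
We will approximate the conclusion of the induction step by a weighted average of its assumptions. The weights are products of positive kernels, as in the proof of Kronecker's theorem by Bohr and Jessen~\cite{BJ}. We truncate them to control their second moment.

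Choose $\eta\in(0,\frac12)$ and $\beta\in(0,1]$ so small that
\[
 \frac1{2\gamma(1-\eta)}\int_0^\infty J_\beta<2-3\eta .
\]
Put $T=\lfloor(1-\eta)\varrho\rfloor$, $H=\lfloor r^{2-\eta}\rfloor$, $\tau=(\log r)^{-2}$ and $s_l=\eps_lT-\tau$. The \emph{window} is the set of integers $j$ with $T\le j<T+H$, and $\langle\cdot\rangle$ denotes the average over it.

The numbers $\eps_lT$ form a Poisson process of intensity $(1+o(1))(\log r)/(2\gamma(1-\eta))$. So w.h.p.\ we have $m\le\log^3r$, all $s_l\ge\tau$ and, by Chebyshev's inequality,
\[
 \sum_lJ_\beta(s_l)\le(2-3\eta)\log r .
\]
Condition on such $\eps_l$. With $\kappa_l=\kappa(s_l)$ we then have $\sum\kappa_l=O(\log^5r)$.

\emph{Step 1: the weights.}
Let $\sigma=\beta\eta/8$. We claim that w.h.p.\ there are $w_j\ge0$ with
\begin{equation}\label{eq:weights}
 \langle w_j\rangle=1+O(r^{-\sigma}),\qquad
 \langle w_je^{-ij\theta_l}\rangle=e^{-s_l}+O(r^{-\sigma})\quad(1\le l\le m).
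\end{equation}
This assertion is unchanged if some $\theta_l$ is replaced by $-\theta_l$. So we may take $\theta=(\theta_1,\dots,\theta_m)$ to be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^m$. On this torus define
\[
 W(\phi)=\prod_le^{\kappa_l\cos\phi_l-\psi(\kappa_l)},\qquad
 \Psi=\min(W,r^{2-2\eta}),
\]
and set $w_j=\Psi(j\theta)$. For uniform $\phi$ we have $\E W=1$ and $\E(We^{-i\phi_l})=\psi'(\kappa_l)=e^{-s_l}$. The truncation changes these means by at most
\[
 \E(W-\Psi)\le r^{-\beta(2-2\eta)}\,\E W^{1+\beta}
 =r^{-\beta(2-2\eta)}e^{\beta\sum_l J_\beta(s_l)}\le r^{-\beta\eta}.
\]

Let $Z$ be one of the $m+1$ functions $\Psi$ and $\Psi e^{-i\phi_l}$. We estimate the variance of $\langle Z(j\theta)\rangle$. As $\E|Z|^2\le r^{2-2\eta}$, the diagonal terms contribute $O(r^{-\eta})$.

For $j\ne j'$ in the window, write $j/j'=a/a'$ in lowest terms. Since $\gcd(j,j')<H$, we have $a>T/H$. The pair $(j\theta,j'\theta)$ has the law of $(a\phi,a'\phi)$. Given $a\phi$, each coordinate of $a'\phi$ is uniform on $a$ equally spaced points. Hence, if $U$ is uniform on $[0,2\pi/a)^m$ and independent of~$\phi$, then $a\phi$ and $a'\phi+U$ are independent and uniform.

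The shift by $U$ changes $\log\Psi$ by at most $2\pi\sum\kappa_l/a$, and it changes $e^{-i\phi_l}$ by at most $2\pi/a$. Both quantities are $O(r^{-\eta/2})$, so
\[
 |Z(a'\phi)-Z(a'\phi+U)|=O(r^{-\eta/2})\,\Psi(a'\phi+U).
\]
Because $\E\Psi\le1$, the covariance of $Z(j\theta)$ and $Z(j'\theta)$ is $O(r^{-\eta/2})$. The variance of $\langle Z(j\theta)\rangle$ is therefore $O(r^{-\eta/2})$ as well. Chebyshev's inequality, applied to each of the $m+1$ functions, proves~\eqref{eq:weights}.

The rest of the proof is deterministic. We assume~\eqref{eq:weights}, separation, and the conclusions of Lemma~\ref{lem:crude}.

\emph{Step 2: nonnegativity bounds the amplitudes.}
For real $b$ and complex $b_l$ we claim that
\begin{equation}\label{eq:amp}
 b+2\Re\sum_lb_l\lambda_l^{-j}\ge0\text{ on the window}
 \quad\Longrightarrow\quad b\ge0,\ \ |b_l|e^{\eps_lT}\le2b .
\end{equation}
Let $C$ be the largest of the numbers $|b|$ and $|b_l|e^{\eps_lT}$. On the window,
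\[
 \lambda_l^{-j}=e^{\eps_lT}e^{-ij\theta_l}(1+O(\delta H)),\qquad \delta H=O(r^{-\sigma}).
\]
By separation, $\langle e^{ij\vartheta}\rangle=O(r^{1/10}/H)$ for every nonzero $\vartheta$ of the form $\theta_l$ or $\theta_l\pm\theta_k$. Averaging the assumed inequality gives $b\ge-o(1)C$. Averaging it against $1-\cos(j\theta_l-\arg b_l)$ gives $b-|b_l|e^{\eps_lT}\ge-o(1)C$. Thus $C\le b+o(1)C$, which proves~\eqref{eq:amp} for large~$r$.

\emph{Step 3: the induction step.}
We verify the condition of Lemma~\ref{lem:limit}(b). Let $h\ne0$ solve $\chi(E)h=0$, with $h(0)\ge0$ and
\[
 g(n):=h(n+1)-\mu h(n)\ge0\qquad(0\le n\le\varrho-2).
\]
We have to show $g(\varrho-1)>0$. Scale $h$ so that $\max_{i<r}h(i)=1$. Then $h(n)\ge\mu^{\varrho-1}\ge1/e$ for $r\le n<\varrho$. Write
\begin{equation}\label{eq:modes}
 h(n)=a+\sum_{q(\lambda)=0}a_\lambda\lambda^n,\qquad
 a_\lambda=\frac{(\chi_\lambda(E)h)(0)}{(\lambda-1)q'(\lambda)},\qquad
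 \chi_\lambda=\frac{\chi}{z-\lambda}.
\end{equation}
The coefficients of $\chi_\lambda$ are bounded by $\|\chi\|_1\le2r^2$, and fast roots have $|\lambda-1|\ge\delta/2$. By Lemma~\ref{lem:crude}, the sum of $|a_\lambda|$ over the fast roots is $O(r^8)$. For $n\ge\eta\varrho/2$, these roots therefore contribute $O(r^8e^{-\delta\eta\varrho/2})=O(r^{-10})$ to $h(n)$ and to~$g(n)$. This range includes $n=\varrho-1-j$ for $0\le j<T+H$.

After removing the fast roots, $h(\varrho-1-j)-\frac14$ is still nonnegative on the window. So~\eqref{eq:amp} gives $a\ge\frac14$. The constant term of $g$ is then $b=a/\varrho\ge1/(4r^2)$. Hence, with suitable~$b_l$,
\[
 \Bigl|g(\varrho-1-j)-b-2\Re\sum_lb_l\lambda_l^{-j}\Bigr|\le r^{-7}b\qquad(0\le j<T+H).
\]
On the window we have $g(\varrho-1-j)\ge0$, and consequently
\[
 (1+r^{-7})b+2\Re\sum_lb_l\lambda_l^{-j}\ge0 .
\]
By~\eqref{eq:amp}, $|b_l|e^{\eps_lT}=O(b)$. Now average the last inequality with the weights~\eqref{eq:weights}. Since $e^{\eps_lT-s_l}=e^\tau$ for every~$l$, we obtain
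\[
 b+2e^\tau\Re\sum_lb_l\ge-O(mr^{-\sigma})\,b .
\]
Taking $j=0$ in the estimate for $g$, we conclude that
\[
 g(\varrho-1)\ge\bigl(1-e^{-\tau}-O(mr^{-\sigma})\bigr)\,b .
\]
This is positive for large~$r$, because $\tau=(\log r)^{-2}$ and $m\le\log^3r$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together say that $L\log r/r^2$ and $L^*\log r/r^2$ both converge to $c_*$ in probability, uniformly over the recurrences with characteristic polynomial $(z-1)q$.

\subsection{Comparison with Cones}

The lower bound is a limitation of scaled differences, and it does not extend to arbitrary linear hypotheses. To see this, we count the inequalities in a minor variant of the polyhedral cones of Ibrahim and Salvy~\cite[Section~5.3]{IS2}. The construction is theirs; we add only the count.

\begin{theorem}\label{thm:cone}
Let $q$ be uniform on $S_{r-1}$. W.h.p.\ there is a system of at most $r^{3/2}\log^2r$ linear inequalities in $f(n),\dots,f(n+r-1)$ with the following properties for every balanced recurrence with characteristic polynomial $(z-1)q$. It implies $f(n)\ge0$, it passes from $n$ to $n+1$ for all large~$n$, and every nonnegative solution with generic initial values ultimately satisfies it.
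\end{theorem}

\begin{proof}
The numbers $a$ and $a_\lambda$ in~\eqref{eq:modes} are linear forms in the initial vector. For a root with $\Im\lambda>0$, let $n_\lambda\ge3$ be the least integer with $\cos(\pi/n_\lambda)>|\lambda|$, and impose
\[
 \Re(e^{2\pi ik/n_\lambda}a_\lambda)\le\frac a{4r}\qquad(0\le k<n_\lambda).
\]
For a real root impose $\pm a_\lambda\le a/(4r)$.

A nonzero vector in this cone has $a>0$, $|a_\lambda|\le a/(2r)$ and $|\lambda a_\lambda|<a/(4r)$. So its first coordinate is at least $a/2$, and the companion matrix of $\chi$ maps it into the interior of the cone. By compactness, the same holds for the companion matrices of~\eqref{eq:rec} when $n$ is large. The vector $(1,\dots,1)$ is an interior point, so generic nonnegative solutions enter the cone.

It remains to count. We have $n_\lambda=O((1-|\lambda|)^{-1/2})$. Differentiating the Pfaffian formula at $\varphi=1$ shows that the roots in $D_+$ have expected density $\frac2iD(z,\bar z)=O(r^2\log r)$. Treating the roots with $1-|\lambda|\ge1/r$ separately, we get
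\[
 \E\sum_\lambda n_\lambda=O(r^{3/2})+O(r^2\log r)\int_0^{1/r}t^{-1/2}\,dt=O(r^{3/2}\log r).
\]
Markov's inequality gives the claim.
\end{proof}

We do not know how many inequalities the smallest such system typically has.

\end{document}
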